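# Sample-and-Split Decoding for Multiobjective Generative Recommender Systems: Zero Violation at Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recommender systems build a slate of $K$ distinct items from a catalogue of $M$, one position at a time, often subject to a target on an auxiliary objective. For relevance scores that drift as Gaussian random walks of scale $\sigma$, Moor et al. (2026) proposed a primal-dual decoder with step size $\eta$. They stated a constraint violation of order $1/\eta$ and regret $O(1/\eta+\eta K+\sigma K^{3/2}\sqrt{\log(MK/\delta)})$ with probability $1-\delta$.

We propose a decoder that simulates the future, uses the simulation to divide the catalogue and the target between the two halves of the slate, and recurses. It always meets the target. For independently drifting items and binary or polynomially bounded integer auxiliary scores, its regret is $O(\sigma K\sqrt{K+\log(1/\delta)})$, whatever the size of the catalogue. A parameter-free version handles real auxiliary scores at an extra cost of three times the score range at one position.

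We prove a matching lower bound in $K$, $\sigma$ and $\delta$. We also show that under arbitrary dependence between items, the optimal expected regret of a feasible decoder is $\Theta(\sigma K^{3/2}\sqrt{\log(eM/K)})$.

## 1 Introduction

An autoregressive recommender system (RS) rescores its catalogue after every item it places. The finished slate may also have to meet a requirement such as a minimum number of items from a designated category. A decoder must therefore decide which items to spend, and when to work towards the requirement, before it has seen the later scores.

Moor et al. [1] formalised this task as online constrained optimisation and introduced the Stochastic Primal-Dual Decoder (SPDD). Their main guarantee (Statement 2 of [1]) is that, with probability $1-\delta$,

$$
\mathrm{Regret}=O\Big(\frac1\eta+\eta K+\sigma K^{3/2}\sqrt{\log\frac{2MK}{\delta}}\Big).\tag{1}
$$

It is accompanied by a violation bound proportional to $1/\eta$. Bound (1) is at least of order $\sqrt K$ even if the scores never move, and its drift term grows with the catalogue.

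We show that the violation and the step-size terms can be removed under the same assumption. If items drift independently, the factor $\sqrt{\log(MK)}$ can be removed too. The reason is that the two halves of a slate need little information about each other. Naming the items of a good slate takes about $K\log(M/K)$ bits, but keeping its halves disjoint takes only $O(K)$ bits. Our decoder retains only this smaller amount of information from a simulated future, so it cannot overfit the simulation by much.

The paper makes three contributions.

- **Decoding method.** We give an inference-time decoder with zero constraint violation on every run. It makes no additional calls to the generative model.
- **Theoretical guarantees.** For independent items, its regret is $O(\sigma K\sqrt{K+\log(1/\delta)})$, with an additive term for real auxiliary scores or unknown $\sigma$. For arbitrarily dependent items, its regret is $O(\sigma K^{3/2}\sqrt{\log(eM/(K\delta))})$.
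- **Lower bounds.** The first rate is optimal at every sufficiently small $\delta$, and the second is optimal in expectation. We also show that SPDD can have linear regret when $\sigma=0$, so (1) does not hold as stated for slates without repetition.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the decoder and its guarantees, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

*Primal-Dual Decoding.* The closest work is [1], whose model we use. It builds on dual mirror descent for online allocation [2]. Tomasi et al. [3] develop a similar method for discrete diffusion, again trading violation against regret through a step size. We know of no earlier improvement of (1), and of no lower bound for this model.

*Online Stochastic Optimisation.* Solving sampled scenarios to guide online decisions is an established technique [4]. Vera and Banerjee [5] obtain constant regret against hindsight for packing and matching with finitely many arrival types. Kleer et al. [6] prove multiplicative, sample-based prophet inequalities for stopping one random walk. Our problem has many drifting items, coupled by distinctness and by a covering constraint.

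*Random Partitions & Selection Bias.* Recursive random two-colouring comes from colour-coding [7] and divide-and-colour [8]. Håstad and Wigderson [9] use random sets to decide disjointness of two $K$-sets with $O(K)$ bits of communication. The principle that a choice carrying little information about the data has little bias is due to Russo and Zou [10] and, in a form close to ours, Dwork et al. [11]. We combine these ideas to bound online regret. Our treatment of real auxiliary scores adapts the rounding used in knapsack approximation schemes [12].

## 3 Slate Generation as Online Optimisation

### 3.1 Online Allocation

There are $M$ items and $K$ positions, with $2\le K\le M$. At step $k$ the model reveals a relevance score $p_k(j)$ for every item $j\in[M]$, written $p_\theta(t_j\mid x,t_{1:k-1})$ in [1]. The decoder then irrevocably places an unused item $s_k$. Scores are treated as real numbers, as the Gaussian model of [1] requires. Their *spread* is

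$$
D=\max_k\max_{i,j}\big(p_k(i)-p_k(j)\big).
$$

### 3.2 Multiobjective Setting

Each item has a known auxiliary score, or *bid*, $b_j\ge0$. We write $b(S)=\sum_{j\in S}b_j$. A slate is *feasible* if its bids sum to at least the target $R$, and we assume that a feasible slate exists. Regret is measured against the best feasible slate in hindsight:

$$
\mathrm{Regret}=\max_{o\text{ feasible}}\sum_{k=1}^Kp_k(o_k)-\sum_{k=1}^Kp_k(s_k).
$$

A decoder is *feasible* if it always returns a feasible slate. Logarithms are natural unless a base is shown. The constants $c$, $C$, and those hidden in $O(\cdot)$ in our bounds, are absolute.

## 4 Simulation-Based Inference

### 4.1 Sample-and-Split Decoding

A *subproblem* $(I,U,r)$ consists of an interval $I$ of positions, a pool $U$ of items and a target $r$. A *plan* for it is an injective map $s:I\to U$ with $b(s(I))\ge r$. For scores $q$, let

$$
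\mathrm{val}(s;q)=\sum_{k\in I}q_k(s_k),\qquad V(I,U,r;q)=\max_{\text{plans }s}\mathrm{val}(s;q).
$$

Following the best plan for a simulated future would be a poor strategy, since its items may be good only in that simulation. We use the plan only to divide the resources. Each half of the interval receives its planned items and a random half of the unplanned ones.

> **Algorithm 1: Decode$(I,U,r)$, with simulation scale $\hat\sigma\ge0$.**
> Here $I=\{a,\dots,a+\ell-1\}$, and the call starts once $p_a$ is revealed.
>
> 1. If $\ell=1$, place an item maximising $p_a(j)$ over $\{j\in U:b_j\ge r\}$ and return.
> 2. Draw independent standard Gaussian random walks $(Z_k(j))_{k\in I}$ for $j\in U$, with $Z_a(j)=0$. Set $\hat q_k=p_a+\hat\sigma Z_k$.
> 3. Find a plan $s$ maximising $\mathrm{val}(s;\hat q)$.
> 4. Let $I_1$ be the first $\lceil\ell/2\rceil$ positions of $I$, and $I_2$ the rest. Set $r_1=b(s(I_1))$.
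> 5. Let $U_1$ contain $s(I_1)$, and add each item of $U\setminus s(I)$ independently with probability $1/2$.
> 6. Run Decode$(I_1,U_1,r_1)$, and then Decode$(I_2,U\setminus U_1,r-r_1)$.

The slate is produced by Decode$([K],[M],R)$. For real bids and an unknown drift scale we use the following wrapper.

> **Algorithm 2: Parameter-free decoding.**
>
> 1. Replace $(b,R)$ by the integer bids $b'_j\le4K^2+2$ and the target $R'$ of Lemma 4.
> 2. Place an item $j^*$ with the largest $b'_j$ at position 1.
> 3. Observe $p_2$ and set $\hat\sigma=\|p_2-p_1\|_2/\sqrt M$.
> 4. Run Decode$(\{2,\dots,K\},[M]\setminus\{j^*\},R'-b'_{j^*})$ with bids $b'$.

### 4.2 Theoretical Analysis

We use the temporal consistency assumption of [1], in the form in which it enters the proofs there.

**Assumption 1.** The scores satisfy $p_{k+1}(j)=p_k(j)+\sigma\epsilon_{kj}$, where the array $\epsilon$ does not depend on the items selected. For each item $j$, the variables $\epsilon_{1j},\dots,\epsilon_{K-1,j}$ are independent $\mathcal N(0,1)$.

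The base scores $p_1$ and the bids are arbitrary and fixed. Random ones, drawn independently of $\epsilon$, are covered by conditioning. Assumption 1 leaves the dependence between items open. We treat both the general case and the following one.

**Assumption 2.** The walks of different items are independent.

Constraint satisfaction needs neither assumption.

**Statement 1.** *For every score sequence and every outcome of their random draws, Algorithms 1 and 2 return $K$ distinct items with total bid at least $R$.*

*Proof.* See Appendix A.1. ∎

The next statement is our main result.

**Statement 2.** *Let Assumptions 1 and 2 hold.*

*(a) Let the bids lie in $\{0,1,\dots,B\}$ with $B\ge1$, and let $\hat\sigma=\sigma$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 has*

$$
\mathrm{Regret}\le14\,\sigma K\sqrt{2K+\log(1/\delta)}+3\,\sigma K\lceil\log_2K\rceil\sqrt{\log B}.\tag{2}
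$$

*(b) Let the bids be arbitrary. For every $\delta\in[e^{-M},1/2]$, with probability at least $1-\delta$, Algorithm 2 has*

$$
\mathrm{Regret}\le3D+O\big(\sigma K\sqrt{K+\log(1/\delta)}\big).
$$

*Proof.* See Appendix A.2. ∎

The last term of (2) vanishes for binary bids. It is $O(\sigma K^{3/2})$ whenever $\log B=O(K/\log^2K)$. In that range the regret is $O(\sigma K^{3/2})$ with probability $1-e^{-K}$, for every $M$.

If the base scores lie in $[0,1]$, then (4) below and a union bound give $D\le1+2\sigma\sqrt{2K\log(2M/\delta)}$ with probability at least $1-\delta$. Part (b) then gives regret $O(1+\sigma K\sqrt{K+\log(1/\delta)})$ for every catalogue with $M\le e^{K^2}$.

Without Assumption 2, the decoder still improves on (1).

**Statement 3.** *Let only Assumption 1 hold, let the bids be arbitrary, and let $0\le\hat\sigma\le\sigma$. With probability at least $1-\delta$, Algorithm 1 has*

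$$
\mathrm{Regret}=O\Big(\sigma K^{3/2}\sqrt{\log\frac{eM}{K\delta}}\Big).
$$

*Its expected regret is $O(\sigma K^{3/2}\sqrt{\log(eM/K)})$.*

*Proof.* See Appendix A.3. ∎

The choice $\hat\sigma=0$ needs no knowledge of $\sigma$. Finally, we bound the running time, counting arithmetic operations and random draws at unit cost.

**Statement 4.** *For binary bids, Algorithm 1 runs in time $O(MK)+\mathrm{poly}(K)$.*

*For bids in $\{0,\dots,B\}$, any $\gamma>0$ and any $\delta'\in(0,1)$, it has an implementation running in time $O(MK)+\mathrm{poly}(K,B,\hat D/\gamma,\log(1/\delta'))$, where $\hat D$ is the largest spread of the simulated scores. This implementation is always feasible. It adds at most $\gamma$ to the regret bounds above and $\delta'$ to their failure probabilities. The same holds for Algorithm 2, with $B=4K^2+2$.*

*Proof.* See Appendix A.4. ∎

## 5 Evaluation

Our evaluation is mathematical, and we report no experiments. We compare the guarantees first with what any feasible decoder can achieve, and then with SPDD.

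### 5.1 Lower Bounds

In this subsection the decoder may be randomised, may know the law of the scores, and has unlimited computation.

**Statement 5.** *For all $M\ge K\ge2$ and $\sigma>0$, there is an instance with binary bids, satisfying Assumptions 1 and 2, on which every feasible decoder has $\mathbf E[\mathrm{Regret}]\ge c\sigma K^{3/2}$ and*

$$
\Pr\Big(\mathrm{Regret}\ge c\,\sigma K\sqrt{K+\log(1/\delta)}\Big)\ge\delta\qquad\text{for all }0<\delta\le c.
$$

*Proof.* See Appendix A.5. ∎

Thus the first term of (2) is optimal up to a constant. The next statement shows that Assumption 1 alone cannot give a bound free of $M$.

**Statement 6.** *For all $M\ge K\ge8$ and $\sigma>0$, there is an instance with binary bids, satisfying Assumption 1, on which every feasible decoder has $\mathbf E[\mathrm{Regret}]\ge c\sigma K^{3/2}\sqrt{\log(eM/K)}$. Its base scores lie in $[0,1]$ whenever $\sigma^2K\log(eM/K)\le1$.*

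*Proof.* See Appendix A.5. ∎

Nor can the term $3D$ simply be deleted from Statement 2(b).

**Statement 7.** *Let $M=NK$ with $N,K\ge2$. There are bids, and base scores in $[0,1]$, such that under Assumptions 1 and 2, for all sufficiently small $\sigma>0$, every feasible decoder has $\mathbf E[\mathrm{Regret}]\ge c\sigma K\sqrt{\log N}$.*

*Proof.* See Appendix A.5. ∎

### 5.2 Comparison with Primal-Dual Decoding

At step $k$, SPDD selects an unused item maximising $p_k(j)+\lambda b_j$, where $\lambda=\exp\{-\eta\sum_{i<k}(b_{s_i}-R/K)\}$.

**Statement 8.** *For every even $K$, there is an instance with $\sigma=0$, scores in $[0,1]$ and bids in $\{0,1,2\}$ on which SPDD has regret at least $(K-2)/24$ for every $\eta>0$.*

*Proof.* See Appendix A.6. ∎

With $\eta=K^{-1/2}$, bound (1) would give $O(\sqrt K)$ on this instance. The discrepancy arises because the reward lower bound in [1] maximises over all items at each step, including those already placed. Algorithm 1 with $\hat\sigma=0$ has zero regret here. None of our proofs relies on the bounds of [1].

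### 5.3 Summary

The table gives regret at a fixed small $\delta$, up to constants. Lower bounds are in expectation and apply to feasible decoders.

| Setting | Violation | Upper bound | Lower bound |
|---|---|---|---|
| As stated in [1] | order $1/\eta$ | $1/\eta+\eta K+\sigma K^{3/2}\sqrt{\log(MK)}$ | none given |
| Any dependence, any bids | 0 | $\sigma K^{3/2}\sqrt{\log(eM/K)}$ | matching for $K\ge8$ |
| Independent items, integer bids at most $\mathrm{poly}(K)$, known $\sigma$ | 0 | $\sigma K^{3/2}$ | matching |
| Independent items, any bids, unknown $\sigma$ | 0 | $D+\sigma K^{3/2}$ | $\sigma K^{3/2}$ |

## 6 Conclusions

In the temporally consistent model, an auxiliary target can be met on every slate with regret caused only by the drift of the scores. The optimal regret is of order $\sigma K^{3/2}$ for independent items with moderate integer bids. Arbitrary dependence between items raises it by a factor of order $\sqrt{\log(eM/K)}$.

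We have not determined the exact dependence on $B$ when the bids need more than $K/\log^2K$ bits. Our analysis, like that of [1], also takes the increments to be independent of the selected prefix. Models in which the decoder can steer the drift remain open.

## A Appendix: Proofs

### A.1 Constraint Satisfaction

**Proof of Statement 1.** We show by induction on $\ell$ that Decode returns a plan whenever its subproblem has one. This is clear for $\ell=1$. For $\ell\ge2$, the restrictions of $s$ to $I_1$ and $I_2$ are plans for the two children. The children have disjoint pools and their targets sum to $r$, so their outputs combine into a plan.

For Algorithm 2, Lemma 4 shows that the rounded problem is feasible, and that its feasible slates are feasible for $(b,R)$. Some set of $K$ largest rounded bids contains $j^*$, so the subproblem in line 4 has a plan. ∎

### A.2 Regret Bound for Independent Items

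We first write the regret as a sum of losses, one for each split. We then bound one loss, sum over the recursion, and finally handle real bids and unknown $\sigma$.

We use Gaussian concentration [13, Theorem 5.5]. If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then

$$
\mathbf E\,e^{\lambda(f(g)-\mathbf Ef(g))}\le e^{\lambda^2L^2/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{3}
$$

In particular, $\mathrm{Var}\,f(g)\le L^2$, and each tail at distance $t$ has probability at most $e^{-t^2/(2L^2)}$. We also use Doob's maximal inequality for a standard Gaussian walk $Z$ of at most $\ell$ steps started at zero:

$$
\Pr\big(\max_k|Z_k|\ge t\big)\le2e^{-t^2/(2\ell)}.\tag{4}
$$

#### A.2.1 Decomposition of the Regret

The intervals of the calls form a deterministic binary tree. A call $v$ is *internal* if its length $\ell_v$ is at least 2. Let $h=\lceil\log_2K\rceil$. Internal calls occur only at depths $0\le d<h$, and there are at most $2^d$ at depth $d$. Their lengths are $\lfloor K/2^d\rfloor$ or $\lceil K/2^d\rceil$. Summing over the internal calls at depth $d$, we therefore have

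$$
K2^{-d-1}\le\ell_v\le K2^{1-d},\qquad\sum_v\ell_v\le K,\qquad\sum_v\ell_v^2\le2^{1-d}K^2.\tag{5}
$$

Fix an internal call $v=(I,U,r)$. A *split* is a pair $\kappa=(U_1,r_1)$ for which both children have a plan. When the bids lie in $\{0,\dots,B\}$, we also require $r_1\in\{0,\dots,\ell B\}$. Define

$$
F(q)=V(I,U,r;q),\qquad G_\kappa(q)=V(I_1,U_1,r_1;q)+V(I_2,U\setminus U_1,r-r_1;q).
$$

Let $\Delta_v=F(p)-G_\kappa(p)$, where $\kappa$ is the split chosen by the call. A call of length one attains the optimum of its subproblem. Telescoping over the tree gives

$$
\mathrm{Regret}=\sum_{v\text{ internal}}\Delta_v.\tag{6}
$$

Moreover, the chosen plan and split satisfy

$$
G_\kappa(q)\ge\mathrm{val}(s;q)\qquad\text{for all scores }q.\tag{7}
$$

#### A.2.2 The Loss of a Split

In this part, Assumptions 1 and 2 hold and the bids lie in $\{0,\dots,B\}$. For later use, we allow line 3 to return *any* plan, chosen using the past, the current draws $Z$ and independent randomness.

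Let $\mathcal H_v$ be the history when call $v$ starts. It consists of the scores up to $p_a$ and all earlier random draws. Set $q_k=p_a+\sigma Z_k$, using the true $\sigma$, and define

$$
\xi_v=F(q)-\mathrm{val}(s;q),\qquad Y_v=[F(p)-F(q)]+[G_\kappa(q)-G_\kappa(p)].
$$

By (7),

$$
\Delta_v=Y_v+F(q)-G_\kappa(q)\le Y_v+\xi_v.\tag{8}
$$

**Lemma 1.** *For an internal call of length $\ell$ and every $\lambda\ge0$,*

$$
\mathbf E[e^{\lambda Y_v}\mid\mathcal H_v]\le\exp\big(\ell+\tfrac12\log B+2\lambda^2\sigma^2\ell^2\big).
$$

*Proof.* Condition on $\mathcal H_v$. On $I\times U$, the arrays $p$ and $q$ have the same law, and $p$ is independent of $(q,\kappa)$.

A plan uses distinct items. Its value is therefore a constant plus $\sigma$ times a sum of $\ell(\ell-1)/2$ distinct increments. The function $F$, and $G_{\kappa_0}$ for each fixed split $\kappa_0$, are maxima of such values. Hence they are $(\sigma\ell/\sqrt2)$-Lipschitz in the increments. Applying (3) to the two independent copies, whose means cancel, gives

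$$
\mathbf E\,e^{2\lambda(F(p)-F(q))}\le e^{2\lambda^2\sigma^2\ell^2},\qquad
\mathbf E\,e^{2\lambda(G_{\kappa_0}(q)-G_{\kappa_0}(p))}\le e^{2\lambda^2\sigma^2\ell^2}.\tag{9}
$$

The chosen split depends on $q$, so the second bound does not apply to it directly. However, given $q$ and the plan, line 5 tosses $|U|-\ell$ fair coins. Thus, for every $\kappa_0$,

$$
\Pr(\kappa=\kappa_0\mid p,q)\le2^{\ell-|U|}.
$$

There are at most $2^{|U|}(\ell B+1)$ splits. It follows that

$$
\begin{aligned}
\mathbf E\,e^{2\lambda(G_\kappa(q)-G_\kappa(p))}
&\le2^{\ell-|U|}\sum_{\kappa_0}\mathbf E\,e^{2\lambda(G_{\kappa_0}(q)-G_{\kappa_0}(p))}\\
&\le2^\ell(\ell B+1)\,e^{2\lambda^2\sigma^2\ell^2}
\le e^{2\ell}B\,e^{2\lambda^2\sigma^2\ell^2}.
\end{aligned}
$$

The size of the pool has cancelled. The Cauchy–Schwarz inequality combines this estimate with the first bound in (9) to give the claim. ∎

**Lemma 2.** *With probability at least $1-\delta$, the regret is at most $\sum_v\xi_v$ plus the right-hand side of (2).*

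*Proof.* Let $S_d$ be the sum of $Y_v$ over the internal calls at depth $d$. These calls run one after another, and each $Y_v$ is determined before the next of them starts. Successive conditioning, Lemma 1 and (5) give

$$
\mathbf E\,e^{\lambda S_d}\le\exp\big(K+2^{d-1}\log B+4\lambda^2\sigma^2K^22^{-d}\big).
$$

By Chernoff's bound, with probability at least $1-\delta2^{-d-1}$,

$$
S_d\le4\sigma K2^{-d/2}\sqrt{K+2^{d-1}\log B+(d+1)\log2+\log(1/\delta)}.
$$

Since $d+1\le h\le K$, this is at most

$$
4\sigma K2^{-d/2}\sqrt{2K+\log(1/\delta)}+3\sigma K\sqrt{\log B}.
$$

Take a union bound and sum over $d<h$, using $\sum_d2^{-d/2}<3.5$. Equations (6) and (8) finish the proof. ∎

**Proof of Statement 2(a).** When $\hat\sigma=\sigma$ we have $\hat q=q$, so every $\xi_v$ is zero. Apply Lemma 2. ∎

#### A.2.3 Real Bids and Unknown Scale

**Lemma 3.** *Let $(Z_k(j))_{k\in I}$, $j\in[M]$, be arbitrarily dependent standard Gaussian walks started at zero, with $|I|=\ell\le M$. Let $T$ be the maximum of $|\sum_kZ_k(s_k)|$ over injective maps $s:I\to[M]$. Then*

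$$
\mathbf E\,e^{T^2/(4\ell^3)}\le3M/\ell.
$$

*Consequently, $\mathbf ET^2\le4\ell^3\log(3M/\ell)$, and $T\le2\ell^{3/2}\sqrt{\log(3M/(\ell\delta))}$ with probability at least $1-\delta$.*

*Proof.* Let $m_j=\max_k|Z_k(j)|$. By (4),

$$
\mathbf E\,e^{m_j^2/(4\ell)}\le1+\int_1^\infty2u^{-2}\,du=3.
$$

The quantity $T/\ell$ is at most the average of the $\ell$ largest $m_j$. Convexity therefore gives $e^{T^2/(4\ell^3)}\le\ell^{-1}\sum_{j=1}^Me^{m_j^2/(4\ell)}$. Take expectations. The consequences follow from Jensen's and Markov's inequalities. ∎

**Lemma 4.** *In time $O(M)$ one can compute bids $b'_j\in\{0,\dots,4K^2+2\}$ and a target $R'$ such that, for every set $S$ of $K$ items:*

1. *if $b'(S)\ge R'$, then $b(S)\ge R$;*
2. *if $b(S)\ge R$, then replacing at most one item of $S$ gives a $K$-set $S'$ with $b'(S')\ge R'$.*

*Proof.* Let $A$ be a set of $K$ items with the largest bids, found by linear-time selection. Put

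$$
\beta=\min_{j\in A}b_j,\qquad\Gamma=b(A)-R\ge0,\qquad w_j=|b_j-\beta|.
$$

Since $|S\setminus A|=|A\setminus S|$, we have $b(A)-b(S)=w(S\triangle A)$. Thus $b(S)\ge R$ exactly when $w(S\triangle A)\le\Gamma$.

Let $L=2K^2$. If $\Gamma>0$, set $w'_j=\min\{\lceil Lw_j/\Gamma\rceil,L+1\}$. If $\Gamma=0$, set $w'_j=(L+1)\mathbf 1\{w_j>0\}$. Define

$$
b'_j=\begin{cases}L+1+w'_j,&j\in A,\\L+1-w'_j,&j\notin A,\end{cases}\qquad R'=b'(A)-L.
$$

Then $b'(S)\ge R'$ exactly when $w'(S\triangle A)\le L$. For $\Gamma=0$ the two constraints coincide, so assume $\Gamma>0$.

If $w'(S\triangle A)\le L$, no term of this sum has been truncated. Hence $w(S\triangle A)\le\Gamma$, which proves the first claim.

For the second claim, we may assume $S\ne A$. Pair the items of $S\setminus A$ with those of $A\setminus S$. There are at most $K$ pairs. In the pair with the largest total $w$, replace the item of $S$ by its partner. The resulting set satisfies $w(S'\triangle A)\le(1-1/K)\Gamma$. Therefore

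$$
w'(S'\triangle A)\le L(1-1/K)+2K=L.\qquad∎
$$

**Proof of Statement 2(b).** By Lemma 4, rounding lowers the hindsight optimum by at most $D$.

Forcing $j^*$ into position 1 costs at most $2D$ more. Indeed, if an optimal rounded slate contains $j^*$, exchange its position with that of the first item. Otherwise, replace the first item by $j^*$. Neither change lowers the total rounded bid.

It remains to bound the regret of line 4 on its own subproblem. This is zero for $K=2$. For $K>2$, condition on $p_2$ and apply Lemma 2 with $K-1$ positions and $B=4K^2+2$. Since $(\log K)^{3/2}=O(\sqrt K)$, with probability at least $1-\delta/3$ this regret is at most

$$
\sum_v\xi_v+O\big(\sigma K\sqrt{K+\log(1/\delta)}\big).
$$

For the analysis, let every internal call draw walks for all $M$ items, and let $T_v$ be the corresponding maximum from Lemma 3. The values of any plan under $q$ and $\hat q$ differ by at most $|\hat\sigma-\sigma|T_v$. Hence $\xi_v\le2|\hat\sigma-\sigma|T_v$.

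By Lemma 3 and (5), applied with $K-1\ge K/2$ positions,

$$
\mathbf E\sum_vT_v\le CK^{3/2}\sum_{d\ge0}2^{-d/2}\sqrt{\log(eM/K)+d}
=O\big(K^{3/2}\sqrt{\log(eM/K)}\big)=O(K\sqrt M).
$$

The last step uses $\log(ex)\le x$. As a function of all the simulated increments, $\sum_vT_v$ has Lipschitz constant at most $(\sum_v\ell_v^2/2)^{1/2}\le\sqrt2K$. Since $\log(1/\delta)\le M$, inequality (3) gives $\sum_vT_v=O(K\sqrt M)$ with probability at least $1-\delta/3$.

Finally, $\hat\sigma=\sigma\|g\|_2/\sqrt M$ for a standard Gaussian vector $g\in\mathbb R^M$. Since $\mathrm{Var}\|g\|_2\le1$, we have $\sqrt M-1\le\mathbf E\|g\|_2\le\sqrt M$. By (3), with probability at least $1-\delta/3$,

$$
|\hat\sigma-\sigma|\le\frac{\sigma\big(1+\sqrt{2\log(6/\delta)}\big)}{\sqrt M}.
$$

On the last two events, $\sum_v\xi_v=O(\sigma K\sqrt{\log(6/\delta)})$. A union bound over all three events completes the proof. ∎

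### A.3 Regret Bound for Dependent Items

**Proof of Statement 3.** Equations (5)–(7) hold for all bids and scores. For an internal call, let $T_v$ be the maximum of Lemma 3 for the simulated walks. Let $T_v^*$ be the same maximum for the true walks $\sum_{a\le i<k}\epsilon_{ij}$.

The values of any plan under $p$ and $\hat q$ differ by at most $\sigma(T_v+T_v^*)$. Since $s$ is optimal for $\hat q$, inequality (7) gives

$$
\Delta_v\le F(p)-\mathrm{val}(s;p)\le2\sigma(T_v+T_v^*).\tag{10}
$$

Apply Lemma 3 to each of these variables, with failure probability $\delta4^{-d-1}$ at depth $d$. The failure probabilities sum to at most $\delta$. Outside the failure events, (5) and (6) give

$$
\mathrm{Regret}\le8\sigma\sum_{d\ge0}2^d(K2^{1-d})^{3/2}\sqrt{\log\frac{3M\,8^{d+1}}{K\delta}}
=O\Big(\sigma K^{3/2}\sqrt{\log\frac{eM}{K\delta}}\Big).
$$

Integrating this tail bound gives the bound in expectation. ∎

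### A.4 Running Time

**Proof of Statement 4.** To solve line 3, keep only the $\ell$ best items of the pool for each position and each bid value. This preserves the optimum. If a plan uses a discarded item, then one of the $\ell$ items kept for that position and bid is unused and can replace it. At most $\ell^2(B+1)$ items remain.

Simulation, linear-time selection and splitting cost $O(\ell(|U|+B))$ per call. Pools at the same depth are disjoint, so (5) gives $\sum_v\ell_v|U_v|\le4MK$.

For binary bids, the reduced problem is a minimum-cost flow of value $\ell$. Each position supplies one unit, each item has capacity one, and the zero-bid items share an outgoing arc of capacity $\ell-\lceil r\rceil$. This proves the first claim.

For general $B$ we use the following result [14, 15]. Given a graph with integer edge weights in $[0,W]$ and an integer $t$, a perfect matching of weight exactly $t$, if one exists, can be found with probability at least $1/2$ in time polynomial in $W$ and the size of the graph.

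Give the edge between position $k$ and item $j$ the weight $(\ell B+1)u_{kj}+b_j$, where

$$
u_{kj}=\Big\lfloor\frac{K^2}{\gamma}\big(\hat q_k(j)-\min_{i\in U}\hat q_k(i)\big)\Big\rfloor.
$$

Add dummy positions, joined to all items by zero-weight edges, to balance the two sides. The weight of a perfect matching determines both its total $u$ and its total bid.

Try every possible weight, with enough repetitions that the total failure probability over all calls is at most $\delta'$. Among the matchings found with bid at least $r$, return one with the largest total $u$. If none is found, use the $\ell$ largest bids of the pool. The output is always a plan, so Statement 1 still holds.

If no search fails, each plan is within $\ell\gamma/K^2$ of optimal for $\hat q$. This error is added to the bound on $\xi_v$, or to the right-hand side of (10). The errors sum to at most $Kh\gamma/K^2\le\gamma$. ∎

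### A.5 Lower Bounds

We use the elementary estimate $\Pr(\mathcal N(0,1)\ge t)\ge2e^{-t^2}$ for $t\ge3$.

**Proof of Statement 5.** By scaling, take $\sigma=1$. Give $K$ items bid 1 and all others bid 0. Set $R=K$ and $p_1=0$. A feasible slate is an ordering of the $K$ items with bid 1.

Let $A_i$ be the set of these items not placed in the first $i$ positions. The decoder's reward is

$$
\sum_{i=1}^{K-1}\sum_{j\in A_i}\epsilon_{ij}.\tag{11}
$$

The set $A_i$ is determined before the increments $\epsilon_{ij}$ are revealed, so (11) has mean zero.

Let $n=\lfloor K/2\rfloor$. For each $k\le n$, reserve two items for positions $k$ and $k+n$. In hindsight, place later the one whose score rises more between these positions. The pair's expected reward is the expected maximum of two independent $\mathcal N(0,n)$ variables, which is $\sqrt{n/\pi}$. A leftover item contributes mean zero. Hence

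$$
\mathbf E[\mathrm{Regret}]\ge n^{3/2}/\sqrt\pi.
$$

The regret is non-negative, and Lemma 3 applied to the $K$ items gives $\mathbf E[\mathrm{Regret}^2]=O(K^3)$. By the Paley–Zygmund inequality, there is an absolute $c_1>0$ such that

$$
\Pr(\mathrm{Regret}\ge c_1K^{3/2})\ge c_1.\tag{12}
$$

For the far tail, use another comparison slate. It puts the decoder's first $n$ items in the last $n$ positions and the other items before them, each group in index order. Let $A_i'$ be the set of items that it places after position $i$.

For $i\ge K-n$, the sets $A_i$ and $A_i'$ are disjoint, have size $K-i$, and are determined before the increments $\epsilon_{ij}$. The difference between the two rewards is therefore $\Phi+\Psi$, where $\Phi$ collects the increments with $i<K-n$ and

$$
\Psi=\sum_{i=K-n}^{K-1}\Big(\sum_{j\in A'_i}\epsilon_{ij}-\sum_{j\in A_i}\epsilon_{ij}\Big).
$$

Given the past, the $i$-th summand is $\mathcal N(0,2(K-i))$. Thus $\Psi\sim\mathcal N(0,n(n+1))$, independently of $\Phi$.

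Also, $|\Phi|\le2\sum_j\max_k|p_k(j)|$, where the sum runs over the $K$ items. By (4) and Markov's inequality, $\Phi\ge-C_1K^{3/2}$ with probability at least $1/2$. Therefore

$$
\Pr(\mathrm{Regret}\ge tn-C_1K^{3/2})\ge e^{-t^2}\qquad\text{for }t\ge3.\tag{13}
$$

Fix a sufficiently large absolute $C_2$. If $\log(1/\delta)\ge C_2K$, use (13) with $t=\sqrt{\log(1/\delta)}$. Otherwise, use (12). ∎

**Proof of Statement 6.** Let $C_0$ be a sufficiently large absolute constant. If $M/K\le C_0$, Statement 5 suffices. Otherwise, put

$$
n=\lfloor K/2\rfloor,\qquad m=\lfloor n/4\rfloor\ge K/16,\qquad\rho=\tfrac\sigma4\sqrt{m\log(M/K)}.
$$

Class 1 consists of $\lfloor M/2\rfloor$ items with bid 1 and base score 0. Class 0 consists of the other items, with bid 0 and base score $\rho$. The target is $R=K-n$. Call positions $k\le n$ *early* and positions $k>n+m$ *late*.

Up to position $n$, all items share the same increments. A hidden fair coin $\theta\in\{0,1\}$ determines what happens next. The items of class $\theta$ move independently, while the other class continues to share one walk. Assumption 1 holds, and the early choices are independent of $\theta$.

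Measure displacements from position $n$. Call an item of class $\theta$ *rising* if its displacement is at least $3\rho/2$ at every late position. Let $\mathcal E$ be the event that there are at least $2K$ rising items and the displacement of the shared walk never exceeds $\rho/2$.

An item gains at least $2\rho$ in its first $m$ steps with probability at least $(M/K)^{-1/4}$. By (4), a walk of at most $K$ steps moves by more than $\rho/2$ with probability at most $1/4$, provided $C_0$ is large. The number of rising items is thus binomial with mean at least

$$
\tfrac34\lfloor M/2\rfloor(M/K)^{-1/4}\ge4K.
$$

By Chebyshev's inequality, it is below $2K$ with probability at most $1/K$. Hence $\mathcal E$ has probability at least $1/2$, conditionally on $\theta$ and on the early history.

Let $a$ be the number of early class-1 items in the decoder's slate. On $\mathcal E$, at least $K$ rising items are unused, and we can improve the slate as follows.

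- **Case $\theta=1$ and $a>m$.** Replace every late class-0 item by an unused rising item, at no loss. Then replace $a-m$ early class-1 items by unused class-0 items, gaining $\rho$ each. The new slate has at least $(K-n-m)+m=R$ class-1 items.
- **Case $\theta=0$ and $a<n-m$.** By feasibility, at least $n-a-m$ late items belong to class 1. Replace that many by unused rising items, gaining at least $2\rho$ each. Restore the total bid by replacing equally many early class-0 items by unused class-1 items, losing $\rho$ each.

Regret is always non-negative, so

$$
\mathbf E[\mathrm{Regret}]\ge\frac\rho4\,\mathbf E\big[(a-m)_++(n-a-m)_+\big]\ge\frac{\rho(n-2m)}4\ge\frac{\rho n}8.
$$

This has the required order. The condition $\sigma^2K\log(eM/K)\le1$ implies $\rho\le1$. ∎

**Proof of Statement 7.** Form $N$ groups of $K$ items. In group $g\in[N]$, give $K-1$ items the bid $K^{2N+1}+K^{2g}$, and give the last item the bid $K^{2N+1}-(K-1)K^{2g}$. Set $R=K^{2N+2}$.

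The total bid of a slate is $R+\sum_gz_gK^{2g}$ for integers $|z_g|\le K-1$. Here $z_g=0$ exactly when the slate contains all or none of group $g$. The sum vanishes only if every $z_g$ does. So the slates with bid exactly $R$ are the whole groups.

Set $p_1(j)=1-b_j/b_{\max}$, where $b_{\max}=\max_jb_j$. Every whole group has base value $v_0=K-R/b_{\max}$. Every other feasible slate has base value at most $v_0-1/b_{\max}$.

The groups, each in index order, have independent $\mathcal N(v_0,\sigma^2K(K-1)/2)$ rewards. The expected hindsight optimum is thus at least $v_0+c'\sigma K\sqrt{\log N}$ for an absolute $c'>0$.

Given a feasible decoder, define a second one. It copies the first until the first would leave the group of its initial item, and then completes that group. As in (11), its expected reward is $v_0$.

The first decoder's reward exceeds the second's by at most $(2\sigma T-1/b_{\max})_+$, where $T$ is the maximum of Lemma 3 for the true standardised walks. By dominated convergence, this excess has expectation $o(\sigma)$ as $\sigma\to0$, uniformly over decoders. The claim follows. ∎

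### A.6 Regret of Primal-Dual Decoding

**Proof of Statement 8.** Let $R=K/2$, and take three types of item.

| Type | Number | Relevance | Bid |
|---|---|---|---|
| I | $K/2$ | $1$ | $0$ |
| II | $K/2$ | $1/2$ | $1$ |
| III | $K$ | $1/4$ | $2$ |

Types I and II together form a feasible slate of value $3K/4$. A slate with $z$ items of type III has value at most $3K/4-z/4$.

Type III is available at every step. While type I is also available, SPDD cannot select type II, since that would require both $\lambda\ge1/2$ and $\lambda\le1/4$. If type I is never exhausted, it follows that $z>K/2$.

Otherwise, consider the step at which the last item of type I is selected. Let $z'$ be the number of type-III items already placed. Preferring type I to type III requires $\lambda\le3/8<1$. The bids collected so far therefore exceed half the number of filled positions:

$$
2z'>\tfrac12\big(z'+K/2-1\big).
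$$

Thus $z\ge z'>(K-2)/6$. In both cases the regret is at least $(K-2)/24$. ∎
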